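# Sharp Trade-offs among Cost, Delay and Forecast Length in Real-Time EV Charging Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price forecasts can lower the cost of charging electric vehicles (EVs), but existing guarantees do not determine by how much. For a window of $w$ slots and penalty parameter $V$, Huang, Chen, Chen and Wierman bound the cost gap by $B/(wV)$ and the delay by $O(w(V+w))$. Their $B$ depends on $w$ and $V$, and the gap bound does not tend to zero. This paper determines the worst-case value of a forecast under i.i.d. prices. For aggregate charging with delay limit $D$, we give an algorithm that meets the limit for every $w$ and whose long-run cost never exceeds that of standard Lyapunov optimization. Its gap to the best offline schedule with the same delay is $O(D^{-1}e^{-(\gamma-\zeta)w/D^2})$ for every $\zeta>0$ and large $D$, where $\gamma$ is explicit. No online policy improves the rate $\gamma$. For an individual EV that must charge during $k$ of its $R$ parking slots, the minimax gap is of order $\sqrt{k(R-k)/R}\,(1-w/R)_+^2$, with universal constants.

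## Nomenclature

### A. Parameters

| Symbol | Meaning |
|---|---|
| $c(t)$, $c_{\max}$ | Electricity price and its upper bound. |
| $a(t)$, $A(t)$ | Demand arriving in slot $t$ and up to slot $t$. |
| $X$, $D$ | Power limit and delay limit of a group. |
| $\rho X$, $\nu X^2$ | Mean and variance of i.i.d. arrivals. |
| $P_v$, $R_v$, $k_v$ | Power limit, parking time and demand (in full-power slots) of EV $v$. |
| $w$ | Number of slots in the forecast window. |

### B. Variables

| Symbol | Meaning |
|---|---|
| $p_v(t)$ | Power drawn by EV $v$. |
| $x(t)$, $S(t)$ | Service of a group in slot $t$ and up to slot $t$. |

## I. Introduction

A parked EV can wait for cheap electricity, provided that it is charged before it leaves. An operator therefore needs to know how to use a price forecast without missing deadlines, and how long the forecast must be.

*Prediction-free* methods provide the reference point. Neely, Tehrani and Dimakis [2] obtain a cost gap of $O(1/D)$ with worst-case delay $D$ by Lyapunov optimization. Scheduling a single EV is a multi-secretary problem, whose worst-case regret without lookahead is of order $\sqrt k$ [3]–[5]. Storage trading without lookahead is studied in [6].

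*Prediction-based* methods have been analyzed in several neighboring models. Predictive backpressure reduces delay by serving demand before it arrives [7], which is impossible for EVs. The lookahead needed for admission control is studied in [8], [9], exponential gains in linear-quadratic control in [10], and windowed single-choice stopping in [11]. For storage, Prat et al. [12] show that a decision is optimal for all future prices if two plans with extreme terminal states agree on it. Their analysis is deterministic and does not say how often the plans agree.

The closest work is that of Huang, Chen, Chen and Wierman [1], who insert forecasts into virtual queues. Their Proposition 2 bounds the gap to a delay-free optimum by $B/(wV)$, and their Corollary 1 bounds the delay by $O(w(V+w))$. Substituting their queue bound $Q_g=Vc_{\max}+2wX_g$ into their definition of $B$ gives

$$\frac{B}{wV}\ \ge\ \sum_g\Big(c_{\max}A_g+\frac{wX_g^2}{2V}\Big),\tag{1}$$

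where $A_g$ and $X_g$ are the peak demand and power limit of group $g$. The first term alone is at least the cost of charging on arrival.

This paper makes two contributions.

1. *Aggregate charging.* We replace the bound of [1] by one of order $1/D$, with delay at most $D$ for every $w$. The part of this gap that forecasts can remove decays exponentially in $w/D^2$. We identify the optimal rate and prove a matching lower bound for all policies. This also goes beyond [2], whose guarantee has no forecast term.
2. *Individual charging.* We meet every EV's own power limit and deadline, and determine the minimax gap within universal constants for all integer $k$, $R$ and $w$. This extends the square-root law of [3]–[5] to every window length.

Section II gives the models, and Section III the algorithms and guarantees. Section IV evaluates the bounds on examples, and Section V concludes. Proofs are in the appendices.

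## II. EV Charging Scheduling Model

Prices $c(t)\in[0,c_{\max}]$ are i.i.d. with law $F$ and independent of demand. A policy has *window* $w\ge1$ if its decision in slot $t$ depends only on prices and arrivals up to slot $t+w-1$ and on independent randomness. As in the analysis of [1], forecasts are exact.

Ties between prices are broken by i.i.d. uniform labels $\xi(t)\in[0,1]$. "Cheaper" always refers to this strict order.

### A. Offline EV Charging Scheduling Problem

On arrival, EV $v$ announces its set $\mathcal U_v$ of $R_v$ consecutive parking slots and its energy requirement. Expressed in slots of charging at full power, the requirement is a real number $k_v\in[0,R_v]$. The offline problem of [1] is

$$\textbf{P1:}\quad\min\sum_v\sum_{t\in\mathcal U_v}c(t)p_v(t)\quad\text{s.t.}\quad 0\le p_v(t)\le P_v,\quad\sum_{t\in\mathcal U_v}p_v(t)\ge k_vP_v .$$

Our schedules deliver exactly the required energy, so they also respect battery capacity.

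### B. Relaxed Reformulation

The relaxation in [1] pools EVs into groups. The groups do not interact, so we treat one group, and the bounds add over groups. We use a constant power limit $X$, as do [2] and the proof of the queue bounds in [1]. Limits that depend on which EVs are present are handled exactly in Section III-C.

Let $0\le a(t)\le X$, $A(t)=\sum_{s\le t}a(s)$ and $S(t)=\sum_{s\le t}x(s)$, with $A(t)=S(t)=0$ for $t\le0$. For i.i.d. arrivals with mean $\rho X$, $0<\rho<1$, problem **P2** minimizes average cost subject to $0\le x(t)\le X$ and average service at least $\rho X$. Its value is

$$f^{\rm OFL}=X\int_0^\rho F^{-1}(u)\,du .$$

Fix an integer $D\ge1$. We call a path $S$ *feasible* if

$$0\le x(t)\le X,\qquad A(t-D)\le S(t)\le A(t).\tag{2}$$

This says that first-in-first-out service has delay at most $D$. Since $a(t)\le X$, every feasible path can be continued. Pointwise minima and maxima of feasible paths are feasible.

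Let $C_T$ be a policy's cost in slots $1,\dots,T$, and let $C_T^*$ be the least cost of a feasible path in hindsight. Define

$$f^{\rm ONL}=\limsup_{T\to\infty}\frac{\mathbb E C_T}{T},\qquad f^{D}=\limsup_{T\to\infty}\frac{\mathbb E C_T^*}{T}.$$

The gap studied in [1] splits as

$$f^{\rm ONL}-f^{\rm OFL}=(f^{D}-f^{\rm OFL})+(f^{\rm ONL}-f^{D}).\tag{3}$$

The first term is the cost of the deadline, which no forecast can change. The second is the cost of limited information.

## III. Forecast-Enhanced Scheduling Framework

### A. Introducing Forecasts through Extreme Plans

We start from a *baseline* $S^0$, which may be any feasible online policy. For i.i.d. arrivals we use the following result.

Theorem 1 of [2], with no renewable supply and virtual arrival rate $\rho X$, gives a prediction-free policy for each $V>0$. Its delay is at most $\lceil(2Vc_{\max}+X+\rho X)/(\rho X)\rceil$, and its average cost is at most $f^{\rm OFL}+3X^2/(2V)$. For $\rho D\ge4$, take $V=X(\rho D-1-\rho)/(2c_{\max})$. The resulting *Lyapunov baseline* is feasible and has gap at most $6c_{\max}X/(\rho D)$. It uses $\rho$ but not $F$.

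In slot $t$, starting from $S(t-1)$, consider

$$\textbf{P3}(z):\quad\min\sum_{s=t}^{t+w-1}c(s)x(s)\quad\text{s.t. (2) on the window and } S(t+w-1)=z .$$

Among minimizers, choose one that minimizes $\sum_s\xi(s)x(s)$. Let $\underline S_t$ and $\overline S_t$ be the solutions for the smallest and largest reachable $z$. This pair of plans is the one used in [12], which traces the idea to earlier work on forecast horizons. We use the pair to correct the baseline.

### B. Overall Online Algorithm

**Algorithm 1 (Projected baseline).** In each slot $t$:

1. Advance a separate simulation of the baseline to obtain $S^0(t)$.
2. Compute $\underline S_t$ and $\overline S_t$.
3. Let $S(t)$ be the point of $[\underline S_t(t),\overline S_t(t)]$ nearest to $S^0(t)$, and serve $S(t)-S(t-1)$.

**Proposition 1 (Delay and Pathwise Dominance).** *For every sequence of prices and arrivals and every $w$, Algorithm 1 is well defined and has delay at most $D$. Its cost through slot $T$ is at most the baseline's cost through slot $T+w-1$. In particular, for i.i.d. arrivals, $\rho D\ge4$ and the Lyapunov baseline,*

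$$f^{\rm ONL}-f^{\rm OFL}\le\frac{6c_{\max}X}{\rho D}.\tag{4}$$

Appendix A gives the proof. The next result bounds the second term of (3) without any statistical model of the arrivals.

**Proposition 2 (Gap under Arbitrary Arrivals).** *For every baseline, price law and arrival sequence, Algorithm 1 satisfies $f^{\rm ONL}-f^D\le2c_{\max}XD/w$. If also $a(t)\le(1-\varepsilon)X$ for some $\varepsilon\in(0,1)$, and $w\ge40D^2/\varepsilon$, then*

$$f^{\rm ONL}-f^D\le\frac{\varepsilon c_{\max}X}{6D}\exp\Big(-\Big\lfloor\frac{\varepsilon w}{40D^2}\Big\rfloor\Big).$$

This is proved in Appendix C, using a lemma from Appendix B. For i.i.d. arrivals, our main result identifies the best possible decay rate as

$$\gamma=\frac{\pi^2\big(\rho(1-\rho)+\nu\big)}{2\rho^2}.$$

**Proposition 3 (Sharp Optimality Gap).** *Let arrivals be i.i.d. with $0<\rho<1$, and let $0<\zeta<\gamma$. There are positive constants $\kappa_1,\kappa_2,D_0$, depending only on $\zeta$ and the law of $a(t)/X$, such that the following hold for all $D\ge D_0$ and all $w\ge1$.*

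*(a) For every price law, Algorithm 1 with the Lyapunov baseline satisfies*

$$f^{\rm ONL}-f^D\le\kappa_2\frac{c_{\max}X}{D}\,e^{-(\gamma-\zeta)w/D^2}.$$

*(b) There is a three-point price law under which every feasible policy with window $w$, even one that knows both laws, satisfies*

$$f^{\rm ONL}-f^D\ge\kappa_1\frac{c_{\max}X}{D}\,e^{-(\gamma+\zeta)w/D^2}.$$

*Under the same law, $f^D-f^{\rm OFL}\ge\kappa_1c_{\max}X/D$.*

The two parts are proved in Appendices D and E. The last assertion shows that the order $1/D$ in (4) is optimal for every window.

### C. Generalization to Individual Deadlines

Pooling lets one EV's charger serve another EV's demand. We now return to **P1**, which forbids this. The problem separates over EVs, so we drop the index $v$, number the parking slots $1,\dots,R$, and write $x_t=p(t)/P$. Put

$$m=(R-w)_+,\qquad\sigma=\sqrt{k(R-k)/R},\qquad\langle z\rangle=\min\{1,\max\{0,z\}\}.$$

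**Algorithm 2 (Rank rule with exact completion).** For integer $k$:

1. In slot $t\le m$, let $n=t+w-1$. Let $r_t$ be the rank of slot $t$ among slots $1,\dots,n$, cheapest first. Set $y_t=\langle kn/R-r_t+1\rangle$.
2. With remaining demand $b$, let $x_t$ be the point of $[(b-R+t)_+,\min\{1,b\}]$ nearest to $y_t$.
3. In slot $m+1$ all remaining prices are visible. Place the remaining demand in the cheapest remaining slots.

For noninteger $k$, run the algorithm for $\lfloor k\rfloor$ and $\lceil k\rceil$, and use the convex combination with total $k$.

Step 1 applies the scaled-budget rule of Kesselheim et al. [13] to all visible prices. The algorithm needs no price statistics and no forecast of arrivals.

**Proposition 4 (Gap with Individual Deadlines).** *Algorithm 2 satisfies all constraints of* **P1** *on every sample path. For each EV and every price law, its expected cost exceeds the offline optimum by at most*

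$$8\,c_{\max}P\,\sigma\,(1-w/R)_+^2 .$$

*More precisely, in units of $c_{\max}P$, the excess is at most $2\sigma$ if $w<R/2$, and at most $\sqrt{2/\pi}\,\sigma\,m(m+1)/w^2$ otherwise.*

**Proposition 5 (Matching Lower Bound).** *For all integers $1\le k<R$ and $w\ge1$, there is a price law under which every policy with window $w$ that satisfies the constraints of* **P1** *has expected excess at least*

$$\tfrac1{128}\,c_{\max}P\,\sigma\,(1-w/R)_+^2,$$

*even if it knows the law.*

Appendices F and G contain the proofs.

## IV. Case Studies

The following examples evaluate the proved bounds. No simulations are used.

### A. Aggregate Charging

Constant demand at half the power limit gives $\gamma=\pi^2/2$. By Proposition 3, a window $w=O(D^2)$ improves the worst-case information gap by at most a constant factor. Reducing that gap to $\epsilon c_{\max}X/D$ takes a window of

$$w=(2/\pi^2+o(1))\,D^2\ln(1/\epsilon)$$

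slots, as $D\to\infty$ and then $\epsilon\to0$. This length is both necessary and sufficient.

### B. Individual Charging

With five-minute slots, an EV that parks for eight hours and needs two hours of charging has $R=96$ and $k=24$. In units of $c_{\max}P$, the trivial gap bound is $24$. Proposition 4 gives the following bounds, rounded up.

| Window | 1 h | 4 h | 6 h | 7 h | 8 h |
|---|---|---|---|---|---|
| Gap bound | 8.49 | 3.46 | 0.40 | 0.08 | 0 |

## V. Conclusion

Forecasts can be added to Lyapunov optimization without increasing its delay bound or its long-run cost. For pooled demand, the worst-case information gap decays at the optimal rate $\gamma/D^2$ per forecast slot. For individual EVs, it is proportional, up to constants, to the square of the fraction of the stay that is unseen on arrival. The lower bounds are worst-case statements over price laws, and a particular law may allow smaller gaps. Correlated prices and forecast errors remain to be treated.

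---

*Throughout the appendices, units are chosen so that $c_{\max}=X=P=1$.*

## Appendix A. Proof of Proposition 1

Call a feasible path on an interval *optimal* if it lexicographically minimizes $(\sum c\,x,\sum\xi\,x)$ given its endpoints. Restrictions of optimal paths are optimal.

**Optimal paths do not cross.** Let $Y,Y'$ be optimal, with $Y\le Y'$ at both ends. Suppose $Y>Y'$ on a maximal run $i,\dots,j-1$. Then $Y$ serves more than $Y'$ in slot $i$ and less in slot $j$. A small amount can be moved from $i$ to $j$ in $Y$, and from $j$ to $i$ in $Y'$, without violating (2). One of these moves is a strict improvement, a contradiction. Hence $Y\le Y'$ throughout.

It follows that $\underline S_t\le\overline S_t$. The value $S(t)$ lies between two feasible next states, so the algorithm is well defined and feasible.

The new plans $\underline S_{t+1},\overline S_{t+1}$ lie between $\underline S_t$ and $\overline S_t$ at time $t$. They also do so at time $t+w-1$, where the old plans take the extreme reachable values. By non-crossing,

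$$\underline S_t\le\underline S_{t+1}\le\overline S_{t+1}\le\overline S_t\quad\text{on }[t,t+w-1].\tag{A.1}$$

**Projection does not increase cost.** Let $Y$ be feasible with $Y(t-1)=S(t-1)$. Cost on the window is linear in the path, so

$$\operatorname{cost}(\min\{Y,\overline S_t\})+\operatorname{cost}(\max\{Y,\overline S_t\})=\operatorname{cost}(Y)+\operatorname{cost}(\overline S_t).$$

The maximum has the endpoints of $\overline S_t$, so it costs at least as much as $\overline S_t$. Thus the minimum, which has the endpoints of $Y$, costs no more than $Y$. The symmetric argument applies to $\underline S_t$. Projecting $Y$ pointwise onto $[\underline S_t,\overline S_t]$ on the window, and leaving it unchanged elsewhere, therefore preserves feasibility and does not increase cost.

Apply these projections to $S^0$ for $t=1,\dots,T$ in turn. By (A.1), successive projections at a given time amount to the last one. By induction, the path after step $t$ agrees with $S$ through time $t$. The final path costs no more than $S^0$ on $[1,T+w-1]$. Prices are nonnegative, so the cost comparison follows. Inequality (4) follows from the baseline's guarantee. ∎

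## Appendix B. Bounding the Gap by a Confinement Probability

Let $N_t(i,j)$ count the slots in $(i,j]$ that are cheaper than slot $t$. Let $\mathcal E_t$ be the event that

$$A(j-D)-A(i)<N_t(i,j)<A(j)-A(i-D)\quad\text{for all }t\le i<j\le t+w-1.\tag{B.1}$$

This event does not involve the state of the algorithm.

**Lemma 1.** *For every baseline, $f^{\rm ONL}-f^D\le\sup_t\Pr(\mathcal E_t)$.*

*Proof.* We use the compensated coupling of [14]. A related one-step estimate appears in [12].

Let $O_t$ be the least cost on $[1,T]$ among feasible paths that agree with $S$ through time $t$. Then $O_0=C_T^*$ and $O_T=C_T$. Let $Y$ attain $O_{t-1}$. For $s\ge t$, replace $Y(s)$ by its projection onto $[S(t),S(t)+s-t]$. The new path is feasible because $a\le1$. Its difference from $Y$ jumps by at most $1$ in absolute value at time $t$, and then moves monotonically toward zero. The positive increments of this difference total at most $1$, so $O_t-O_{t-1}\le1$.

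Now let $t+w-1\le T$. If $\underline S_t(t)=\overline S_t(t)$, the projection of Appendix A turns $Y$ into a path that agrees with $S$ at time $t$. Then $O_t=O_{t-1}$.

It remains to show that $\underline S_t(t)<\overline S_t(t)$ implies $\mathcal E_t$. By non-crossing, the two plans cannot meet again, so on the whole window

$$A(s-D)\le\underline S_t(s)<\overline S_t(s)\le A(s).$$

The upper plan serves a positive amount in slot $t$ and can postpone a little of it to any later slot with spare power. It must therefore use every later cheaper slot fully. Likewise, the lower plan has spare power in slot $t$ and can advance service to it, so it uses no later dearer slot. Hence

$$\underline S_t(j)-\underline S_t(i)\le N_t(i,j)\le\overline S_t(j)-\overline S_t(i).$$

The last two displays give (B.1). Summing over $t$ yields $C_T-C_T^*\le w+\sum_{t\le T}\mathbf 1_{\mathcal E_t}$. ∎

We record two facts for later use. The tie-broken quantile $U_t=F(c(t)-)+\xi(t)\big(F(c(t))-F(c(t)-)\big)$ is uniform on $[0,1]$. Given $U_t=u$, later slots are cheaper independently with probability $u$.

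Consequently, if $j-i=\ell$, then $N_t(i,j)$ is uniform on $\{0,\dots,\ell\}$ and independent of the arrivals. For any open interval $I$ of length at most $2D$ determined by the arrivals,

$$\Pr\big(N_t(i,j)\in I\big)\le\frac{2D}{\ell+1}.\tag{B.2}$$

The interval in (B.1) is of this kind.

## Appendix C. Proof of Proposition 2

The first bound is trivial for $w=1$. For $w\ge2$ it follows from Lemma 1 and (B.2) with $\ell=w-1$.

For the second, fix the arrivals and put $\ell=\lceil36D^2/\varepsilon\rceil$. Since $\ell+2D\le39D^2/\varepsilon$, the $w-1$ slots after $t$ contain $J=\lfloor\varepsilon w/(40D^2)\rfloor\ge1$ disjoint blocks $(i-D,j+D]$ with $j-i=\ell$.

In such a block, let $N_1=N_t(i,j)$, let $N_2$ count the cheaper slots among the other $2D$, and let $\alpha=A(j)-A(i-D)$. Applying (B.1) to $(i,j)$ and to $(i-D,j+D)$ gives

$$N_1<\alpha<N_1+N_2.\tag{C.1}$$

Given $U_t=u$, these events are independent across blocks. We show that each has conditional probability at most $1/e$.

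**Case 1: $1-u\le\varepsilon/3$.** Since $\alpha\le(1-\varepsilon)(\ell+D)$, (C.1) implies $\ell-N_1>\varepsilon\ell-D\ge35\varepsilon\ell/36$. By Markov's inequality, this has probability at most $12/35<1/e$.

**Case 2: $1-u>\varepsilon/3$.** Fourier inversion bounds every atom of $N_1$ by

$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4u(1-u)\sin^2(z/2)\big)^{\ell/2}dz\le\sqrt{\frac{\pi}{8\ell u(1-u)}},$$

using $|\sin(z/2)|\ge|z|/\pi$. Given $N_2$, at most $N_2$ values of $N_1$ satisfy (C.1). As $\mathbb E[N_2\mid U_t=u]=2Du$, the probability is at most $D\sqrt{\pi/(2\ell(1-u))}\le\sqrt{\pi/24}<1/e$.

Use this bound for $J-1$ blocks. In the remaining block, $N_1\in(\alpha-2D,\alpha)$, so (B.2) applies after averaging over $u$. Thus

$$\Pr(\mathcal E_t)\le\frac{\varepsilon}{18D}e^{1-J}\le\frac{\varepsilon}{6D}e^{-J},$$

and Lemma 1 completes the proof. ∎

## Appendix D. Proof of Proposition 3(a)

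Put $W=\rho D$ and $W_s=A(s)-A(s-D)$. Let $\beta$ be a Brownian motion started at $0$ with variance parameter $(\rho(1-\rho)+\nu)/\rho^2=2\gamma/\pi^2$. We use Donsker's theorem and two classical facts.

First, let $I\ni0$ be an open interval of length $r$, and let $I'\subseteq I$ be a nonempty open interval. The sine expansion of the heat kernel on $I$ gives

$$\Pr\big(\beta([0,K])\subset I,\ \beta(K)\in I'\big)=e^{-\gamma K/r^2+O(1)}\qquad(K\to\infty).\tag{D.1}$$

Second, Anderson's inequality [15] states that translating a closed symmetric convex set cannot increase its measure under a centered Gaussian law.

The division into blocks here and in Appendix E follows the standard method for small deviations [16].

For $w\le D^2$, the claim follows from (4) and $f^D\ge f^{\rm OFL}$. Let $w>D^2$. Given $U_t=u$, let $Z_u$ have increments $a(s)-\mathbf 1\{s\text{ is cheaper than }t\}$. Then (B.1) reads

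$$-W_i<Z_u(j)-Z_u(i)<W_j.\tag{D.2}$$

Fix $\theta>0$ and an integer $K\ge1$. Consider a block $(s_0-D,s_0+KD^2]$ after slot $t$. Let $g_D(u)$ be the probability that (D.2) holds for all $s_0\le i<j\le s_0+KD^2$. Given $u$, this event depends only on the block.

By Hoeffding's inequality and a union bound, all the $W_s$ involved are at most $(1+\theta)W$ with probability $1-o(1)$ as $D\to\infty$. In that case, (D.2) forces the range (maximum minus minimum) of $Z_u/W$ to be at most $1+\theta$.

Take any sequence of pairs $(D,u_D)$ with $D\to\infty$. Pass to a subsequence along which $D(\rho-u_D)$ converges in $[-\infty,\infty]$.

- If the limit is infinite, Chebyshev's inequality for the total increment gives $g_D(u_D)\to0$.
- If it is finite, the rescaled walk converges in law to $\beta$ plus a linear drift. The set of paths with range at most $1+\theta$ is closed, convex and symmetric, so Anderson's inequality removes the drift.

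Therefore

$$\limsup_{D\to\infty}\ \sup_u g_D(u)\le\Pr\big(\operatorname{range}_{[0,K]}\beta\le1+\theta\big)\le e^{-\gamma K/(1+2\theta)^2+O(1)}.$$

For the last step, such a path lies in one of finitely many open intervals of length $1+2\theta$, and (D.1) applies to each. Choose $\theta$ small, then $K$ large, then $D_0$ large. This gives $\sup_u g_D(u)\le e^{-(\gamma-\zeta/2)K}$ for $D\ge D_0$.

Apply (B.2) to the first $D^2$ slots after $t$. The rest of the window contains $J=\lfloor(w-1-D^2)/(KD^2+D)\rfloor$ blocks. Given $u$, they are independent of each other and of all earlier data. Hence

$$\Pr(\mathcal E_t)\le\frac2D\,e^{-(\gamma-\zeta/2)KJ},\qquad KJ\ge\frac{w}{D^2(1+1/D)}-K-2.$$

Enlarge $D_0$ so that $(\gamma-\zeta/2)/(1+1/D_0)\ge\gamma-\zeta$, and apply Lemma 1. ∎

## Appendix E. Proof of Proposition 3(b)

We construct histories for which the correct decision in slot $t$ depends on data beyond the window. We keep the notation $W$, $W_s$ and $\beta$.

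**Step 1: Prices.** Each slot is independently *free* with probability $\rho$ and, independently of this, *marked* with probability $\delta$. Its price is $0$ if it is free, $1/2$ if it is marked and not free, and $1$ otherwise.

Let $Z$ and $Z'$ have increments $a(s)-\mathbf 1\{c(s)=0\}$ and $a(s)-\mathbf 1\{c(s)<1\}$. The walk $Z$ is centered and does not depend on the marks.

**Step 2: Blocks.** Fix $0<\theta\le1/100$ and an integer $K\ge1$. Call a block *regular* if, on every run of at most $D$ slots in it, total arrivals are within $\theta W$ of their mean. We use two kinds of regular block.

- A *short block of slope* $d\in\{-2,0,\frac12,2\}$ has $D^2$ slots. For every $i$, the increment of $Z$ over its first $i$ slots is within $\theta W$ of $dWi/D^2$.
- A *long block* has $KD^2$ slots, and $Z$ stays within $(\frac12-20\theta)W$ of its starting value. It is *positive* or *negative* if its total increment lies in $(0,\theta W)$ or $(-\theta W,0)$, respectively.

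Regularity has probability $1-o(1)$ by Hoeffding's inequality. By Donsker's theorem and (D.1), we can choose $\theta$ small, then $K$ large, then $D_0$ large, so that the following hold for $D\ge D_0$. Each slope has probability at least some constant $p_0>0$. Each sign of long block has probability at least $e^{-(\gamma+\zeta/2)K}$. Finally, $\theta W\ge1$.

Set

$$J=\Big\lceil\frac{w}{KD^2}\Big\rceil,\qquad\delta=\frac{\theta W}{2(JK+4)D^2}.$$

**Step 3: An ambiguous history.** For $t>3D^2$, put $t_0=t-1-2D^2$, $t_1=t-1-D^2$, $t_2=t+JKD^2$ and $t_3=t_2+D^2$. Let $\mathcal G_t$ be the event that:

1. the $3D^2$ slots before $t$ form short blocks of slopes $0,-2,\frac12$, in this order;
2. $c(t)=1/2$;
3. $(t,t_2]$ consists of $J$ long blocks, each negative if $Z\ge Z(t)$ at its start and positive otherwise;
4. these blocks and $(t_2,t_3]$ contain at most $\theta W$ marks in total.

By independence, and Markov's inequality for item 4,

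$$\Pr(\mathcal G_t)\ge\tfrac12p_0^3(1-\rho)\,\delta\,e^{-(\gamma+\zeta/2)KJ}.\tag{E.1}$$

Call the continuation *down* or *up* if $(t_2,t_3]$ is a short block of slope $-2$ or $2$. Since $t_2\ge t+w$, these two events are independent of the pair $(\mathbf 1_{\mathcal G_t},x(t))$.

Normalize $Z(t)=Z'(t)=0$. Let $\phi$ be piecewise linear with values $\frac32,-\frac12,0,0$ at $t_0,t_1,t-1,t_2$, and value $-2$ (down) or $2$ (up) at $t_3$. Adding the block errors and the effect of the marks gives, on $\mathcal G_t$ and under either continuation:

- $Z/W$ and $Z'/W$ are within $6\theta$ of $\phi$ on $[t_0,t]\cup[t_2,t_3]$;
- $|Z|$ and $|Z'|$ are at most $(\frac12-17\theta)W$ on $[t,t_2]$;
- $|W_s-W|\le3\theta W$ on $[t_0,t_3]$.

**Step 4: Dual prices.** Write $q=A-S$, so that the delay constraint is $0\le q(s)\le W_s$. Let $(x^*,q^*)$ be offline optimal on $[1,T]$. Let $\lambda_s$ be optimal multipliers of $q(s)=q(s-1)+a(s)-x(s)$, with $\lambda_{T+1}=0$. Up to a constant, the Lagrangian is

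$$\sum_s(c(s)-\lambda_s)x(s)+\sum_s(\lambda_{s+1}-\lambda_s)q(s),$$

and $(x^*,q^*)$ minimizes each term over its box. Thus $x^*(s)=1$ if $c(s)<\lambda_s$, and $x^*(s)=0$ if $c(s)>\lambda_s$. Also $q^*(s)=0$ if $\lambda_{s+1}>\lambda_s$, and $q^*(s)=W_s$ if $\lambda_{s+1}<\lambda_s$. Every feasible schedule satisfies

$$C_T-C_T^*\ge\sum_s\big[x(s)(c(s)-\lambda_s)_++(1-x(s))(\lambda_s-c(s))_+\big].\tag{E.2}$$

Assume that $t_3<T$ and that $\mathcal G_t$ occurs.

*Down implies $\lambda_t\le0$.* Otherwise let $(i,j]\ni t$ be a maximal run of slots with $\lambda>0$. All free slots in it are fully used, so the increments of $q^*$ there are at most those of $Z$. The run cannot contain either block of slope $-2$, since $q^*$ cannot fall by more than $(1+3\theta)W$.

Hence $t_0<i<t\le j<t_3$, and maximality gives $q^*(i)=0$ and $q^*(j)=W_j$. So $Z(j)-Z(i)\ge(1-3\theta)W$. But Step 3 gives

$$Z(j)-Z(i)\le(\tfrac12-17\theta)W+(\tfrac12+6\theta)W=(1-11\theta)W,$$

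a contradiction.

*Up implies $\lambda_t\ge1$.* Otherwise let $(i,j]\ni t$ be a maximal run with $\lambda<1$. No slot of price $1$ in it is used, so the increments of $q^*$ there are at least those of $Z'$. The run cannot contain the block of slope $2$. Thus $j<t_3$, $q^*(j)=0$, and $Z'(j)\ge-(\frac12-17\theta)W$.

If $i\le t_1$, then $Z'(j)\le Z'(t_1)\le-(\frac12-6\theta)W$, a contradiction. If $i>t_1$, then $q^*(i)=W_i$, so $Z'(j)\le Z'(i)-W_i\le-(1-9\theta)W$, again a contradiction.

**Step 5: Conclusion.** On $\mathcal G_t$, term $t$ of (E.2) is at least $x(t)/2$ under down and at least $(1-x(t))/2$ under up. Its expectation is therefore at least $p_0\Pr(\mathcal G_t)/2$.

We have $JK\le w/D^2+K$, and $JK+4$ is at most a constant times $e^{\zeta w/(2D^2)}$. By (E.1), this expectation is at least $\kappa_1D^{-1}e^{-(\gamma+\zeta)w/D^2}$. Summing over $t$ and letting $T\to\infty$ proves the first claim.

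Finally, $f^{\rm OFL}=0$, since a fraction $\rho$ of the slots is free. In a short block of slope $2$, the walk $Z$ rises by at least $(2-\theta)W$, while the final backlog is at most $(1+\theta)W$. Every feasible path thus buys at least $(1-2\theta)W$ there at price at least $1/2$. Hence $f^D\ge p_0(1-2\theta)\rho/(2D)$. Decreasing $\kappa_1$ if needed proves the second claim. ∎

## Appendix F. Proof of Proposition 4

Step 2 keeps the remaining demand between zero and the number of remaining slots, which proves feasibility. The offline cost is linear in $k$ between integers, and $\sigma$ is concave in $k$, so it suffices to treat integer $k$. The cases $k\in\{0,R\}$ and $m=0$ have zero gap, and we exclude them.

Put $p=k/R$. Let $\operatorname{rk}(t)$ be the rank of slot $t$ among all $R$ slots. Call $t$ *good* if $\operatorname{rk}(t)\le k$ and *bad* otherwise. Let $x_t^*$ be the indicator that $t$ is good. Define

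$$L_h=\mathbb E\sum_{t:\operatorname{rk}(t)\le h}(x_t^*-x_t),\qquad M^+=\sum_{t\le m}(y_t-x_t^*)_+,\qquad M^-=\sum_{t\le m}(x_t^*-y_t)_+.$$

The sequence $L_h$ is nonnegative, nondecreasing up to $h=k$, and nonincreasing afterward.

The algorithm uses only ranks, which are independent of the sorted prices $c_{(1)}\le\dots\le c_{(R)}$. Summation by parts gives

$$\text{gap}=\sum_{h=1}^{R-1}L_h\,\mathbb E[c_{(h+1)}-c_{(h)}].\tag{F.1}$$

For $t\le m$ and $n=t+w-1$, let $H_n$ count the good slots among the first $n$. It is hypergeometric, with mean $pn$ and variance $p(1-p)n(R-n)/(R-1)$. The rank $r_t$ is uniform on $\{1,\dots,n\}$ and independent of $H_n$, and $x_t^*=\mathbf 1\{r_t\le H_n\}$.

**Case 1: $w<R/2$.** The energy placed in bad slots equals the energy missing from good slots. We claim that it is at most $M^++M^-$.

- If the first correction in Step 2 lowers $y_t$, all later $x_s$ are $0$, and the amount is at most $M^+$.
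- If the first correction raises $y_t$, all later $x_s$ are $1$, and the amount is at most $M^-$.
- If there is no correction, the amount is $\max\{M^+,M^-\}$.

Since $\mathbb E|y_t-x_t^*|=\mathbb E|H_n-pn|/n$, (F.1) yields

$$\text{gap}\le L_k\le\sqrt{\frac{p(1-p)}{R-1}}\int_0^R\sqrt{\frac{R-z}{z}}\,dz=\frac\pi2\,\sigma\sqrt{\frac R{R-1}}\le2\sigma,$$

where $R\ge3$. As $m>R/2$, this is at most $8\sigma(m/R)^2$.

**Case 2: $w\ge R/2$.** The first $m$ slots are now visible from the start. A slot with $y_t>0$ is among the $k$ cheapest of them, and a slot with $y_t<1$ is among their $R-k$ dearest. So $\sum_{t\le m}y_t\le k$ and $\sum_{t\le m}(1-y_t)\le R-k$, and Step 2 makes no correction.

We first bound

$$\Lambda=\sum_hL_h=\mathbb E\sum_t\big|\operatorname{rk}(t)-k-\tfrac12\big|\,|x_t-x_t^*|=\Lambda_1+\Lambda_2,$$

where $\Lambda_1$ collects the terms with $t\le m$.

*The first $m$ slots.* Since $\mathbb Ey_t=\mathbb Ex_t^*=p$, term $t$ equals $\mathbb E[\operatorname{rk}(t)(y_t-x_t^*)]$. Let $\varphi$ be the fractional part of $pn$. We have

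$$\mathbb E[\operatorname{rk}(t)\mid r_t]=\frac{R+1}{n+1}r_t,\qquad\mathbb E[r_ty_t]=\frac{pn(pn+1)+\varphi(1-\varphi)}{2n},\qquad\mathbb E[\operatorname{rk}(t)x_t^*]=\frac{p(k+1)}2.$$

Term $t$ therefore equals

$$\frac{p(1-p)(R-n)}{2(n+1)}+\frac{(R+1)\varphi(1-\varphi)}{2n(n+1)}\le\frac{\sigma^2(R-n)}{(R-1)(n+1)}.$$

The inequality uses $\varphi(1-\varphi)\le\operatorname{Var}H_n$, which holds because $H_n$ is integer-valued with mean $pn$. Summing over $n=w,\dots,R-1$,

$$\Lambda_1\le\frac{\sigma^2m(m+1)}{2(R-1)(w+1)}.\tag{F.2}$$

*The last $w$ slots.* Let $k'$ be the number of good slots among these, and put $\chi=(k+1)/(k'+1)\ge1$. If $M^+>M^-$, Step 3 omits the dearest $M^+-M^-$ units of those $k'$ slots.

Condition on the positions and ranks of all bad slots. This fixes $k'$ and $M^+$, and leaves the order of the good slots uniform. For the $i$th dearest of the $k'$ slots, the expected distance of its rank from $k+\frac12$ is $i\chi-\frac12\le(2\chi-1)(i-\frac12)$. The amount omitted there is at most $\langle M^+-i+1\rangle$. So omissions contribute at most $\mathbb E[(2\chi-1)G(M^+)]$ to $\Lambda_2$, where

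$$G(z)=\sum_{i\ge1}(i-\tfrac12)\langle z-i+1\rangle.$$

Because ranks are distinct, $\mathbb EG(M^+)$ is at most the contribution of bad slots to $\Lambda_1$.

Next, $\mathbb E[G(M^+)\mid k']$ is nondecreasing in $k'$. To see this, exchange the ranks of a uniformly chosen good slot among the first $m$ and a uniformly chosen bad slot among the last $w$. By symmetry, this maps the uniform law given $k'$ to the uniform law given $k'+1$. For any other bad slot $t\le m$, the visible ranks either stay the same as a set, or one rank cheaper than $t$ is replaced. So $r_t$ cannot increase, and $M^+$ cannot decrease.

Since $\chi$ decreases in $k'$, Chebyshev's association inequality gives

$$\mathbb E[(2\chi-1)G(M^+)]\le(2\mathbb E\chi-1)\,\mathbb EG(M^+).$$

By Vandermonde's identity,

$$\mathbb E\chi=\frac{k+1}{(w+1)\binom Rk}\sum_{i\ge0}\binom{w+1}{i+1}\binom m{k-i}\le\frac{R+1}{w+1}.$$

The case $M^->M^+$ is symmetric, on reversing the order and replacing $(k,x)$ by $(R-k,1-x)$. Adding the two cases and using (F.2),

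$$\Lambda\le\frac{2(R+1)}{w+1}\Lambda_1\le\frac{\sigma^2m(m+1)}{w^2}.\tag{F.3}$$

The last step uses $(R+1)/(R-1)\le(1+1/w)^2$.

*From ranks to prices.* By Stirling's bounds,

$$\mathbb E[c_{(h+1)}-c_{(h)}]=\int_0^1\Pr\big(\operatorname{Bin}(R,F(z))=h\big)\,dz\le\sqrt{\frac{R}{2\pi h(R-h)}}.$$

For $h\le k$, this is at most $\sqrt{k/h}/(\sqrt{2\pi}\sigma)$. For $h>k$, it is at most $\sqrt{(R-k)/(R-h)}/(\sqrt{2\pi}\sigma)$.

On each range, the square-root factor has average at most $2$, because $l^{-1}\sum_{i\le l}i^{-1/2}\le2/\sqrt{l+1}$. It is also ordered oppositely to $L_h$. Chebyshev's sum inequality, (F.1) and (F.3) give

$$\text{gap}\le\sqrt{\frac2\pi}\,\frac\Lambda\sigma\le\sqrt{\frac2\pi}\,\frac{\sigma m(m+1)}{w^2}\le8\sigma\Big(\frac mR\Big)^2.\qquad∎$$

## Appendix G. Proof of Proposition 5

Assume $m\ge1$. Let $\Xi$ be the $k$th smallest of $R-1$ independent uniform variables. It has the log-concave law $\operatorname{Beta}(k,R-k)$, with standard deviation $s=\sigma/\sqrt{R(R+1)}$.

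A log-concave density on the line with standard deviation $s$ is bounded by $1/s$ [17, Lemma 5.5]. The lower and upper quartiles $b_1,b_3$ of $\Xi$ therefore satisfy $d:=b_3-b_1\ge s/2$.

Let prices be distributed as $\langle(U-b_1)/d\rangle$, with $U$ uniform on $[0,1]$. This law has density $d$ on $(0,1)$ and atoms at $0$ and $1$. Let $\tau_t$ be the $k$th smallest price among the slots other than $t$. It equals each of $0$ and $1$ with probability $1/4$, so $\operatorname{Var}\tau_t\ge1/8$.

Put $\lambda=(c_{(k)}+c_{(k+1)})/2\ge0$. Since $\sum_tx_t\ge k$, the excess cost is at least

$$\sum_t\big[x_t(c(t)-\lambda)_++(1-x_t)(\lambda-c(t))_+\big].$$

If $c(t)>\tau_t$, then $c_{(k)}=\tau_t$ and $c_{(k+1)}\le c(t)$, so $c(t)-\lambda\ge(c(t)-\tau_t)/2$. The case $c(t)<\tau_t$ is symmetric. The excess is thus at least

$$\frac12\sum_t\big[x_t(c(t)-\tau_t)_++(1-x_t)(\tau_t-c(t))_+\big].\tag{G.1}$$

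Fix $t\le m$, so that $j=m-t+1$ prices are unseen. Let $\mathcal F$ contain everything the policy knows in slot $t$ except $c(t)$, including its randomness. Here knowledge means the observed data, of which past decisions are functions. Then $c(t)$ is independent of $(\mathcal F,\tau_t)$.

Given $\mathcal F$ and $c(t)=u$, the expected bracket in (G.1) is minimized by charging exactly when $u<\mu:=\mathbb E[\tau_t\mid\mathcal F]$. Its conditional expectation given $\mathcal F$ is therefore at least

$$d\int_0^\mu\mathbb E[(u-\tau_t)_+\mid\mathcal F]\,du+d\int_\mu^1\mathbb E[(\tau_t-u)_+\mid\mathcal F]\,du=\frac d2\operatorname{Var}(\tau_t\mid\mathcal F).$$

The variable $\tau_t$ is a symmetric function of $R-1$ i.i.d. prices. In its orthogonal Hoeffding decomposition [18], conditioning on $R-1-j$ of them keeps a fraction

$$\binom{R-1-j}{i}\Big/\binom{R-1}{i}\le1-\frac j{R-1}$$

of the variance of each order $i\ge1$. Hence

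$$\mathbb E\operatorname{Var}(\tau_t\mid\mathcal F)\ge\frac{j}{R-1}\operatorname{Var}\tau_t\ge\frac{j}{8(R-1)}.$$

Summing in (G.1) over $j=1,\dots,m$, the expected excess is at least

$$\frac{d\,m(m+1)}{64(R-1)}\ge\frac{\sigma\,m(m+1)}{128(R-1)\sqrt{R(R+1)}}\ge\frac\sigma{128}\Big(\frac mR\Big)^2.\qquad∎$$
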